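# Completeness of combinatorial landscapes for stoquastic Hamiltonians of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smelyanskiy, Knysh and Morris described the quantum adiabatic algorithm by an effective potential over counts of local patterns, called landscapes, and suggested refining it with patterns of growing depth. We ask whether such a refinement can recover the true wells and barriers. We prove that it does for every stoquastic qubit Hamiltonian of bounded locality and degree, with no assumption on the gap, the geometry or the disorder. An explicit function of the pattern frequencies, containing no entropy, bounds the Hamiltonian from below up to $O(\sqrt N)$. For large $N$, each of its values is attained to within $\epsilon N$ by a localized wavefunction of finitely many landscapes, whose depth does not depend on $N$. For the ground energy, a single finite-range Jastrow factor suffices. Stoquasticity cannot be dropped: for a gapped commuting driver on expanders, every complex function of landscapes of fixed depth has extensive excess energy. Our proof gives no explicit bound on the depth needed.

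## I. Introduction

The quantum adiabatic algorithm [2] minimizes a cost function $H_P$ of $N$ spins by following the ground state of

$$H(\tau)=\tau H_P-(1-\tau)\sum_i X_i .\tag{1}$$

Its best-known obstacle is a first-order transition, at which two macroscopically different states exchange their order in energy across a barrier. For sparse random problems, the wells and barriers are usually computed by nonrigorous methods [3].

One of the earliest is the landscape method of Smelyanskiy, Knysh and Morris [1]. Configurations are sorted into boxes by a few extensive counts, and the wavefunction is taken to be constant on each box. This gives an effective potential whose global bifurcations signal exponentially small gaps. The method rests on a universality ansatz, and without that ansatz it is only variational. Ref. [1] closes by suggesting that one count spin patterns in larger and larger neighborhoods.

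We ask whether these landscapes are complete. Does a depth independent of $N$ give every well and every barrier to within $\epsilon N$?

There are two reasons to doubt it. First, the hierarchy does not close: the effect of a spin flip on the counts of depth $R$ depends on patterns of depth $2R$. Second, the instances of interest are expanders. They cannot be cut into independent blocks, and a configuration can hide structure, such as a nearby codeword, that no bounded neighborhood reveals.

We prove that the answer is nevertheless yes for all stoquastic Hamiltonians of bounded locality and degree, when the boxes are those of the instance itself. We identify the potential at every macrostate (Theorem 1) and show that its bifurcations produce exponentially small gaps. We also show that the ground energy density is approximated by a Jastrow state [4], the square root of a classical finite-range Gibbs distribution on the same spins (Theorem 2). For a driver with matrix elements of both signs, the answer can be no (Theorem 3).

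Jastrow states have been used on random graphs as a heuristic [5]. Square roots of Gibbs distributions are known to be stoquastic ground states [6], and Theorem 2 is a converse at the level of energy density. An earlier converse, due to King and Strelchuk [7], uses auxiliary spins that must be summed out. Product states suffice for two-body Hamiltonians of large degree [8]. At bounded degree even shallow circuits fail, since the Hamiltonians of Ref. [9] are stoquastic. Recent guarantees for local relaxations concern commuting Hamiltonians on trees and weakly coupled chains [10].

Our proof uses the fact that entropy cannot keep growing under a local dynamics. This idea goes back to Holley [11], and Shriver [12] applied it to finite approximations of nonamenable graphs. Aharonov and Grilo [13] used a related counting argument for uniform frustration-free stoquastic Hamiltonians. In those works a local dynamics is given in advance. Here it has to be constructed.

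Section II defines the models and landscapes, and Section III states the results. Sections IV and V prove completeness, and Section VI treats drivers with signs. Section VII discusses the limits of the results. The gap estimate is in Appendix A.

## II. Models and combinatorial landscapes

Fix integers $K,d$ and a finite alphabet of marks. All constants may depend on these data. An *instance* consists of $N$ spins $\sigma_i=\pm1$ and a list of clauses. A clause is a set of at most $K$ spins, each spin lies in at most $d$ clauses, and each spin–clause incidence carries a mark.

Spins in a common clause are adjacent, and $B_R(i)$ is the ball of radius $R$ about $i$. We write $\sigma^A$ for $\sigma$ with the spins in $A$ flipped, and $\nabla_Ag=g(\sigma^A)-g(\sigma)$. The Pauli matrices are $X_i,Y_i,Z_i$.

A *rule* assigns to each site a real symmetric matrix $h_i$ acting on $B_1(i)$, with $\|h_i\|\le1$. This matrix is determined by the marked clauses containing $i$, in a way that respects isomorphisms. The rule is *stoquastic* if all off-diagonal entries are nonpositive. We put $H=\sum_ih_i$ and denote its lowest eigenvalue by $E_0$.

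After rescaling, this includes (1) for positive 1-in-$K$ SAT and positive $K$-NAE SAT of bounded degree, at every $\tau$. Up to an error $\epsilon N$ it also includes any sum of bounded $K$-local stoquastic terms of bounded degree: round the matrix entries and record them in the marks.

The *type of depth $R\ge1$* of site $i$ is the isomorphism class $b$ of the rooted instance formed by the clauses meeting $B_{R+1}(i)$. Its *pattern* consists of this rooted instance and the spins on $B_R(i)$, again up to isomorphism.

Fix a reference copy of each type. Given $\sigma$, choose a uniform site and a uniform isomorphism from its neighborhood to the reference copy. Let $x_b(\xi)$ be the probability that the type is $b$ and the spins on the ball are $\xi$. The vector $x^R(\sigma)=(x_b(\xi))$ has a dimension independent of $N$.

A *box* of depth $R$ is a level set of $x^R$. A *landscape* of depth $R$ is a real linear function of $Nx^R(\sigma)$. Equivalently, it is the sum over sites of one function of the pattern.

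## III. The effective potential

Let $h_b$ be the matrix at the root $o$ of type $b$. We define

$$f_R=\sum_b\sum_{\xi,\xi'}h_b(\xi,\xi')\sqrt{x_b(\xi)\,x_b(\xi')},\qquad 
\ell_R=\sum_b\sum_\xi\sqrt{x_b(\xi)\,x_b(\xi^o)} .\tag{2}$$

For (1), before rescaling, $f_R=\tau H_P/N-(1-\tau)\ell_R$. The analogous sum over the annealed frequencies $c_{\sigma,\mathbf k}$ of Ref. [1] reproduces the function $\ell$ found there. Formula (2) itself involves neither an entropy nor a disorder average.

**Theorem 1.** *Let the rule be stoquastic.*

*(a) For every $R$ there is a constant $C_R$ such that, on every instance,*

$$H\ \ge\ Nf_R(\sigma)-C_R\sqrt N ,$$

*where the right side is a diagonal operator.*

*(b) For every $r$ and $\epsilon>0$ there are $R_0,N_0$, independent of the rule and the instance, with the following property. If $R\ge R_0$, $N\ge N_0$ and $\sigma$ is any configuration, there is a unit vector $\psi\ge0$ that is constant on boxes of depth $R$, is supported on $\{\sigma':|x^r(\sigma')-x^r(\sigma)|\le\epsilon\}$, and satisfies*

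$$\langle\psi,H\psi\rangle\le N\big(f_R(\sigma)+\epsilon\big).$$

This answers the question as follows. Let $\mathcal D$ be any set of values of $x^r$, and let $\mathcal D^\epsilon$ be its closed Euclidean $\epsilon$-neighborhood. Let $E(\mathcal D)$ be the least energy of a state supported on $\{x^r\in\mathcal D\}$. Let $E_R(\mathcal D)$ be the same minimum over states constant on boxes of depth $R$. For $R\ge R_0$ and large $N$,

$$E(\mathcal D^\epsilon)\le E_R(\mathcal D^\epsilon)\le N\Big(\min_{x^r(\sigma)\in\mathcal D}f_R(\sigma)+\epsilon\Big)\le E(\mathcal D)+2\epsilon N.\tag{3}$$

The set $\mathcal D$ may be the whole space, a metastable well or a barrier. The instance enters the minimum only through the list of its nonempty boxes.

**Theorem 2.** *For every $\epsilon>0$ there is $R$ with the following property. For every instance and every stoquastic rule there is a landscape $W$ of depth $R$ such that the unit vector $\psi(\sigma)\propto e^{-W(\sigma)}$ has energy at most $E_0+\epsilon N$.*

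**Theorem 3.** *There are $c>0$ and $18$-regular graphs of all large sizes $N$ on which*

$$H=-\sum_iZ_i\prod_{j\sim i}X_j\tag{4}$$

*has the following property. For every $R$ and all $N\ge N_0(R)$, every complex unit vector constant on boxes of depth $R$ has energy at least $E_0+cN$.*

The random ensembles of Ref. [1] have unbounded degrees. At a fixed clause density, delete every clause that contains a spin of degree above $d$. For large $d$, this changes (1) by at most $\epsilon N$ in norm with high probability. Thus (3) and Theorem 2 hold for those ensembles with an additional error $O(\epsilon N)$, uniformly in $\tau$, using the landscapes of the truncated instance.

### A. The lower bound

We first record an elementary fact. If a density matrix $\varrho$ has diagonal $m$, then $|\varrho(\xi,\xi')|\le\sqrt{m(\xi)m(\xi')}$. For stoquastic $h$ it follows that

$$\operatorname{Tr}\varrho h\ \ge\ \langle\sqrt m,h\sqrt m\rangle .\tag{5}$$

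Apply this to mixtures and partial traces of the states $\sqrt m$. We find that the right side is convex in $m$, and does not increase when spins outside the support of $h$ are summed out. Hence $f_R$ is convex and nondecreasing in $R$. Likewise $\ell_R$ is concave and nonincreasing in $R$.

*Proof of Theorem 1(a).* Let $y_i(\sigma)>0$ be the frequency $x_b(\xi)$, in $\sigma$, of the pattern seen at $i$. Use $2|\psi(\sigma)\psi(\sigma^A)|\le z|\psi(\sigma)|^2+z^{-1}|\psi(\sigma^A)|^2$ with $z^2=y_i(\sigma^A)/y_i(\sigma)$. This gives a bound of Barta's type [14],

$$H\ge\sum_i\sum_{A\subseteq B_1(i)}h_i(\sigma,\sigma^A)\sqrt{y_i(\sigma^A)/y_i(\sigma)} .$$

Flipping $A$ changes boundedly many patterns. Hence $y_i(\sigma^A)\le x_b(\xi^A)+O_R(1/N)$, with $x$ evaluated at $\sigma$. Grouping the sites by pattern bounds the right side below by $Nf_R(\sigma)-O_R(\sqrt N)$. ∎

### B. Global bifurcations

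**Corollary.** *Fix $\epsilon>0$, numbers $g_-<g_+$, and $R\ge R_0(1,\epsilon)$. Let $H(\tau)$, $\tau_1\le\tau\le\tau_2$, come from a continuous family of stoquastic rules. Let $G(\sigma)$ change by at most $1$ under a spin flip. Suppose that $f_R(\sigma)\ge\min f_R+3\epsilon$ in each of these cases:*

1. *$g_-N\le G(\sigma)\le g_+N$, for every $\tau$;*
2. *$G(\sigma)\ge g_-N$, for $\tau=\tau_1$;*
3. *$G(\sigma)\le g_+N$, for $\tau=\tau_2$.*

*Then, for large $N$, the gap of $H(\tau)$ is at most $e^{-cN}$ for some $\tau$. Here $c>0$ depends only on $\epsilon$ and $g_+-g_-$.*

The proof is in Appendix A. Conversely, (3) shows that every barrier of $H$ with extensive height and width in a local order parameter appears in $f_R$ at a finite depth.

## IV. Landscapes of infinite depth

The plan is to minimize the potential at infinite depth, with a small reward for entropy. At the minimizer we construct a local heat-bath dynamics that barely raises the potential. Minimality then forces this dynamics to produce almost no entropy. As a result, distant spins say almost nothing about a given spin once a large neighborhood is known, and so (2) equals the true energy.

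### A. The optimal macrostate

Let $\mathcal X$ be the compact metrizable space of connected rooted instances with spins, finite or infinite, up to isomorphism. A function $g$ on $\mathcal X$ is *local* if it depends only on the root's pattern at some finite depth. We write $g_j$ for its value with the root moved to $j$.

A configuration $\sigma$ on a finite instance, viewed from a uniform root, defines a probability measure $\bar\sigma$ on $\mathcal X$. For a distribution $\mu$ of configurations, $\bar\mu$ is the mean of $\bar\sigma$. Every weak limit $\nu$ of such measures obeys the mass-transport identity [15]

$$\nu\Big[\sum_jk(o,j)\Big]=\nu\Big[\sum_jk(j,o)\Big]\tag{6}$$

for nonnegative Borel functions $k$ of the doubly rooted configuration. When we need to name individual sites, we give them independent uniform labels.

The quantities $x^R,f_R,\ell_R$ are continuous functions of the measure. Put $f=\sup_Rf_R$ and $\ell=\inf_R\ell_R$. Then $f$ and $-\ell$ are lower semicontinuous.

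**Proposition 4.** *Fix a stoquastic rule, $r$ and $\epsilon>0$. Let $\sigma_n$ be configurations on instances of sizes $N=N_n\to\infty$, with $\bar\sigma_n\to\nu_*$. In each case below there are a measure $\nu$ and, along a subsequence, distributions $\pi_n$ such that*

$$|x^r(\nu)-x^r(\nu_*)|<\epsilon,\qquad 
\tfrac1N\langle\sqrt{\pi_n},H\sqrt{\pi_n}\rangle\to f(\nu)<f(\nu_*)+\epsilon .$$

*(A) The distribution $\pi_n$ is constant on boxes of depth $n$, and $\bar\sigma\to\nu$ in $\pi_n$-probability.*

*(B) The distribution $\pi_n$ is proportional to $e^{-2W}$ for a landscape $W$ of depth $n$.*

To choose $\nu$, associate with every distribution $\mu$ on the $n$th instance the triple

$$\big(\bar\mu,\ S(\mu)/N,\ \mu[\operatorname{dist}(\bar\sigma,\bar\mu)]\big).$$

Here $S$ is the Shannon entropy, and dist metrizes weak convergence. These triples form compact subsets of one compact metric space. Pass to a subsequence along which the subsets converge in the Hausdorff metric.

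In case (B), let $\mathcal K$ consist of the first two coordinates of the limiting triples. In case (A), use only limiting triples with third coordinate zero. In both cases $\mathcal K$ is compact and contains $(\nu_*,0)$.

For $0<\theta<1$ set

$$F(\nu)=f(\nu)-\theta\ell(\nu)+\theta^{-1}|x^r(\nu)-x^r(\nu_*)|^2 ,$$

and let $(\nu,s)$ minimize $F(\nu)-\theta s$ on $\mathcal K$. Thus

$$\theta(s'-s)\le F(\nu')-F(\nu)\qquad\text{for all }(\nu',s')\in\mathcal K.\tag{7}$$

Comparison with $(\nu_*,0)$ gives $f(\nu)\le f(\nu_*)+2\theta$ and $|x^r(\nu)-x^r(\nu_*)|^2\le4\theta$. Fix $\theta$ small enough for the two inequalities of the proposition. In Sections IV and V, constants $C$ may depend on $\theta$, $r$ and $\nu$.

Let $p^R$ be the $\nu$-probability that $\sigma_o=+1$, given the depth-$R$ pattern with $\sigma_o$ erased. Set it to $1/2$ where it is undefined. By martingale convergence,

$$p^R\to p=\cos^2\alpha,\qquad 0\le\alpha\le\pi/2 .$$

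Apply (6) to $(\mathbf 1[\sigma_j=+1]-p_j)k(o,j)$, where $k$ is bounded, has finite range and does not depend on $\sigma_j$. This shows that $p_j$ is the probability that $\sigma_j=+1$, given the instance rooted at $o$ and all the other spins.

### B. Regularity of the conditional amplitudes

The angle $\alpha$ is only measurable. We need local approximations to it that also control the seminorm

$$\|g\|_*^2=\nu\Big[{\sum}'(\nabla_Ag)^2\Big],\qquad {\sum}'=\sum_{i\notin B_1(o)}\ \sum_{A\subseteq B_1(i)} .$$

**Lemma 5.** *Almost surely $0<\alpha<\pi/2$, and $\|\alpha\|_*<\infty$. For every $\eta>0$ there is a local function $\beta$, with values in $(0,\pi/2)$ and not depending on $\sigma_o$, such that*

$$\|\beta-\alpha\|_{L^2(\nu)}+\|\beta-\alpha\|_*\le\eta .$$

*Proof.* For every site $i$ and every nonempty $A\subseteq B_1(i)$, flip $A$ at rate one. Call this noise $T_u$, and let $\nu_u=\nu T_u$. The noise preserves the depth of a local function, commutes with flips and does not decrease entropy. It acts independently at distant sites, so it also preserves concentration of $\bar\sigma$. Hence $(\nu_u,s')\in\mathcal K$ for some $s'\ge s$.

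With probability $1-O(u)$, no spin of $B_1(o)$ is flipped. Flips elsewhere commute with $h_o$, so convexity gives $f(\nu_u)\le f(\nu)+Cu$. The last term of $F$ also changes by $O(u)$. Therefore (7) implies

$$\ell(\nu_u)-\ell(\nu)\le Cu.\tag{8}$$

Let $p^{R,u}=\cos^2a$ be the analogue of $p^R$ for $\nu_u$. For $u>0$ it lies in $(0,1)$. Put $z=\tan a$ when $\sigma_o=+1$, and $z=\cot a$ otherwise. Differentiating (2) gives

$$\frac{d}{du}\ell_R(\nu_u)=\nu_u\Big[\sum_i\sum_{A\subseteq B_1(i)}\nabla_Az\Big].$$

Write $a'=a(\sigma^A)$. The conditional mean of $\nabla_Az$ over $\sigma_o$ is

$$\frac{2\sin^2(a'-a)}{\sin2a'}\quad\text{if }o\notin A,\qquad\qquad 
\frac{2\cos^2(a'+a)}{\sin2a'}\quad\text{if }o\in A .$$

All these terms are nonnegative. Integrate over $0<u<1/k$, let $R\to\infty$ and use (8). We obtain $R_k\ge k$ and $0<u_k<1/k$ whose angles $a_k$ satisfy

$$\nu_{u_k}\Big[\frac{\cos^22a_k}{\sin2a_k}+{\sum}'\sin^2(\nabla_Aa_k)\Big]\le C.\tag{9}$$

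Next we show that these angles converge to $\alpha$. We have $\ell_R(\nu_u)=\nu_u[\phi(p^{R,u})]$, where $\phi(p)=2\sqrt{p(1-p)}$ and $\phi''\le-4$. For $l\le R_k$, conditional Jensen gives

$$2\nu_{u_k}\big[(p^{R_k,u_k}-p^{l,u_k})^2\big]\le\ell_l(\nu_{u_k})-\ell_{R_k}(\nu_{u_k})\le\ell_l(\nu_{u_k})-\ell(\nu).$$

Let $\sigma\sim\nu$, and let $\sigma(u)$ be its noisy version. For fixed $l$, we have $p^{l,u_k}(\sigma(u_k))\to p^l(\sigma)$ in probability. Letting $k\to\infty$ and then $l\to\infty$ shows that $a_k(\sigma(u_k))\to\alpha(\sigma)$ in probability.

Fatou's lemma and (9) now give $0<\alpha<\pi/2$ almost surely. By (6) the same holds at every site. Consequently, flipping finitely many spins preserves $\nu$-null sets.

The local functions $\beta_k=T_{u_k}a_k$ converge to $\alpha$ in $L^2(\nu)$. Since $T_u$ commutes with flips, Jensen's inequality and (9) give $\|\beta_k\|_*\le C$. Along a subsequence, the vectors $(\beta_k,(\nabla_A\beta_k))$ are therefore bounded in $L^2$ and converge almost everywhere to $(\alpha,(\nabla_A\alpha))$. Hence they converge weakly. By Mazur's lemma, finite convex combinations of them converge in norm. ∎

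### C. A local dynamics that barely raises the potential

Take $\eta\le1$ and let $\beta$, of depth $\rho$, be as in Lemma 5. Let $Q_j$ resample spin $j$, choosing $+1$ with probability $\cos^2\beta_j$. Put $L=\sum_j(Q_j-1)$ and $\nu^t=\nu e^{tL}$.

Each $Q_j-1$ annihilates functions that do not depend on $\sigma_j$, and adds boundedly many sites to the support of any other function. Expanding $L^lg$ for a local $g$ therefore gives

$$\|L^lg\|_\infty\le C_g\,l!\,t_0^{-l},\tag{10}$$

where $t_0>0$ depends only on $\rho$. For $t<t_0$, the value $\nu^t[g]$ is the sum of its Taylor series.

**Lemma 6.** *For $t\le t_0/2$,*

$$F(\nu^t)\le F(\nu)+C\eta t+C_\beta t^2,$$

*where $C$ does not depend on $\eta$ or $\beta$.*

*Proof.* Resampling with $\alpha_j$ in place of $\beta_j$ preserves $\nu$. So $|\nu[Lg]|\le C\eta$ for each of the local functions $g$ that define $x^r$. This handles the last term of $F$.

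The rest of $F$ is the potential $\tilde f=f-\theta\ell$ of the stoquastic matrix $\tilde h=h_o-\theta X_o$, which has norm at most $2$. We bound it by lifting $Q_j$ to a quantum channel, of the kind used in dissipative state preparation [16]. Let $v(\beta)=(\cos\beta,\sin\beta)$. Define operators on qubit $j$, controlled by the other spins through $\beta_j$:

$$P_j=|v(\beta_j)\rangle\langle v(\beta_j)|,\qquad M_j=|v(\beta_j)\rangle\langle v(\beta_j+\tfrac\pi2)| .$$

The map $\Phi_j(O)=P_jOP_j+M_j^{\dagger}OM_j$ is unital and completely positive. It acts as $Q_j$ on diagonal operators, and it fixes operators supported outside $B_\rho(j)$.

Condition on the root's type at a large depth $R$. Let $m$ be the law of the spins on $B_R(o)$, and let $\psi=\sqrt m$. Evolve this state with the Heisenberg generator $\mathcal L=\sum_{j\in B_{R-\rho}(o)}(\Phi_j-1)$. Its diagonal then follows the truncated classical dynamics. By (10), the resulting statistics at any fixed depth tend to those of $\nu^t$ as $R\to\infty$.

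The semigroup $e^{t\mathcal L}$ is a contraction, and $\|\mathcal L^2\tilde h\|\le C_\beta$ uniformly in $R$. Apply (5) at a fixed depth, let $R\to\infty$, and take the supremum over that depth. With $\mathbb E$ denoting the average over types,

$$\tilde f(\nu^t)\le\tilde f(\nu)+t\limsup_{R\to\infty}\mathbb E\sum_{j\in B_{\rho+1}(o)}\langle\psi,(\Phi_j\tilde h-\tilde h)\psi\rangle+C_\beta t^2.\tag{11}$$

To estimate the sum, fix $j$ and write

$$\psi=\sum_\zeta\sqrt{m'(\zeta)}\,|\zeta\rangle\otimes v(\hat\alpha_j(\zeta)),$$

where $m'$ is the marginal law of the spins other than $j$. By martingale convergence, $\hat\alpha_j\to\alpha_j$ almost surely as $R\to\infty$. The same holds after any finite set of flips, because flips preserve null sets.

If $j\in B_1(o)$, we use

$$\|(1-P_j)\psi\|^2=\|M_j\psi\|^2=m[\sin^2(\hat\alpha_j-\beta_j)].$$

The corresponding term of (11) is at most $6\|M_j\psi\|$. By (6), these terms contribute at most $C\eta$ in the limit.

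If $j\notin B_1(o)$, then $\tilde h$ does not act on qubit $j$. In $\langle\psi,\tilde h\psi\rangle$, the entry $\tilde h(\zeta,\zeta^A)$ has coefficient $\sqrt{m'(\zeta)m'(\zeta^A)}\cos(\nabla_A\hat\alpha_j)$. Applying $\Phi_j$ replaces the cosine by $\cos(\nabla_A\beta_j)\cos(\nabla_A(\hat\alpha_j-\beta_j))$. The term of (11) is therefore exactly

$$\sum_\zeta\sum_{A\subseteq B_1(o)}\tilde h(\zeta,\zeta^A)\sqrt{m'(\zeta)m'(\zeta^A)}\;\sin(\nabla_A\beta_j)\,\sin\big(\nabla_A(\hat\alpha_j-\beta_j)\big).$$

Bounding the geometric mean by the arithmetic mean shows that this is at most

$$2\sum_{A\subseteq B_1(o)}m\big[\,|\nabla_A\beta_j|\,|\nabla_A(\hat\alpha_j-\beta_j)|\,\big].$$

Let $R\to\infty$, sum over $j$, and exchange $o$ with $j$ by (6). By Cauchy–Schwarz, the total is at most $2\|\beta\|_*\|\alpha-\beta\|_*\le2(\|\alpha\|_*+1)\eta$. ∎

## V. Return to finite instances

### A. Projected dynamics

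Let $\mathsf s(p)$ be the binary entropy. For a distribution $\pi$, define its erasure entropy [17] by

$$S_{\rm er}(\pi)=\frac1N\sum_jS(\sigma_j\mid\text{all other spins}).$$

**Lemma 7.** *Along a subsequence there are strictly positive distributions $\pi_n$, as required in case (A) or (B), with $\bar\pi_n\to\nu$ and $\liminf S_{\rm er}(\pi_n)\ge\nu[\mathsf s(p)]$.*

*Proof.* Take distributions $\mu_n$ that realize $(\nu,s)$. We make them strictly positive by mixing in a fraction $1/N$ of the uniform distribution.

Define a projection $\Pi$ as follows. In case (A), it averages a distribution over each box of depth $n$. In case (B), it returns the distribution of maximal entropy with the same mean of $x^n$. For a strictly positive input, this maximizer is strictly positive, and Lagrange multipliers show that it has the form in (B). In both cases $\Pi$ preserves the mean of $x^n$ and does not decrease entropy.

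On the $n$th instance, set

$$\pi^{(0)}=\Pi\mu_n,\qquad \pi^{(k+1)}=\Pi\Big(\frac1N\sum_j\pi^{(k)}Q_j\Big).$$

For every local $g$ of depth at most $n$,

$$\bar\pi^{(k+1)}[g]-\bar\pi^{(k)}[g]=N^{-1}\bar\pi^{(k)}[Lg].\tag{12}$$

Fix $g$ and an integer $l_0$, and let $k\le tN$ with $t\le t_0/2$. For large $n$ we can iterate (12), and (10) gives

$$\Big|\bar\pi^{(k)}[g]-\sum_{l<l_0}\binom kl N^{-l}\bar\pi^{(0)}[L^lg]\Big|\le C_g(t/t_0)^{l_0}.$$

Letting $n\to\infty$ and then $l_0\to\infty$ shows that $\operatorname{dist}(\bar\pi^{(k)},\nu^{k/N})\to0$, uniformly for $k\le tN$.

In case (A) we also need concentration. Here $\pi^{(k)}$ is the law of a Markov chain that updates one spin and then resamples the configuration within its box. The increments of $\bar\sigma[g]$ are $O(1/N)$ and have conditional mean $\bar\sigma[Lg]/N$. So (12) holds along each path up to a martingale, whose maximum over $k\le tN$ is $O(N^{-1/2})$ in $L^2$. The same iteration then gives $\operatorname{dist}(\bar\sigma,\nu^{k/N})\to0$ in probability.

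In either case, at $k=\lfloor tN\rfloor$, every limit point $s'$ of $S(\pi^{(k)})/N$ has $(\nu^t,s')\in\mathcal K$. By (7) and Lemma 6,

$$S(\pi^{(\lfloor tN\rfloor)})-S(\pi^{(0)})\le N\big(C\eta t+C_\beta t^2+o(1)\big).$$

On the other hand, concavity of entropy and the chain rule give

$$S(\pi^{(k+1)})-S(\pi^{(k)})\ge\bar\pi^{(k)}[\mathsf s(\cos^2\beta)]-S_{\rm er}(\pi^{(k)}).$$

Some $k<tN$ therefore satisfies

$$S_{\rm er}(\pi^{(k)})\ge\nu^{k/N}[\mathsf s(\cos^2\beta)]-C\eta-C_\beta t-o(1).$$

Take $n\to\infty$, then $t\to0$, then $\eta\to0$. A diagonal subsequence proves the lemma. ∎

### B. Energy of the trial states

**Lemma 8.** *The distributions of Lemma 7 satisfy $N^{-1}\langle\sqrt{\pi_n},H\sqrt{\pi_n}\rangle\to f(\nu)$.*

*Proof.* Write $\pi=\pi_n$. Let $q_j$ be the $\pi$-probability that $\sigma_j=+1$, given all other spins. The local function $p^l$ takes values in $(0,1)$ by Lemma 5. The mean relative entropy of $q_j$ with respect to $p^l_j$ equals a local cross entropy minus $S_{\rm er}(\pi)$. Hence

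$$\limsup_n\frac1N\sum_j\pi\big[D(q_j\|p_j^l)\big]\le\nu[\mathsf s(p^l)]-\nu[\mathsf s(p)],$$

and the right side tends to zero as $l\to\infty$.

Put $\Lambda_A^\pi=\log(\pi(\sigma^A)/\pi(\sigma))$. Let $\Lambda_j^l$ be the corresponding single-flip log ratio computed from $p^l_j$. In what follows, $j$ is a uniform site, and we take $n\to\infty$ and then $l\to\infty$. Pinsker's inequality and $0<p<1$ show that $\Lambda_j^\pi-\Lambda_j^l\to0$ in probability, and that $\Lambda_j^\pi$ is tight.

For every event $\mathcal B$ and every $M>0$,

$$\pi(\sigma^j\in\mathcal B)\le e^M\pi(\mathcal B)+\pi(\Lambda_j^\pi<-M).$$

Since degrees are bounded, the convergence therefore persists after boundedly many nearby flips. For $A\subseteq B_1(i)$, flip the spins of $A$ one at a time. This shows that $\Lambda_A^\pi-\Lambda_A^l\to0$ in probability. Here $\Lambda_A^l$ is the sum of the successive local log ratios, averaged over the orderings of $A$.

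Symmetry under $\sigma\leftrightarrow\sigma^A$ gives the identity

$$\langle\sqrt\pi,h_i\sqrt\pi\rangle=\pi\Big[\sum_{A\subseteq B_1(i)}h_i(\sigma,\sigma^A)\operatorname{sech}(\Lambda_A^\pi/2)\Big].\tag{13}$$

The function sech is bounded and Lipschitz. The energy per site thus tends to

$$\nu\Big[\sum_{A\subseteq B_1(o)}h_o(\sigma,\sigma^A)\operatorname{sech}(\Lambda_A/2)\Big],$$

where $\Lambda_A$ is computed from $p$. Finally, apply (13) to the laws $m$ of Section IV C. Their single-site conditional probabilities converge to the $p_j$, so $f_R(\nu)$ tends to the same expression. ∎

This proves Proposition 4.

*Proof of Theorem 1(b).* If the statement holds at one depth, it holds at all larger depths. Suppose it fails. Then for every $n$ there is a counterexample $\sigma_n$ with $R=n$ and $N_n\ge n$.

Pass to a subsequence along which $\bar\sigma_n\to\nu_*$ and the rules converge. Replacing the rules by their limit changes $H/N$ and all the $f_R$ by $o(1)$, uniformly. Monotonicity in the depth gives $f(\nu_*)\le\liminf f_n(\sigma_n)$.

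Apply case (A) with $\epsilon/2$. The set $\{|x^r-x^r(\sigma_n)|\le\epsilon\}$ is a union of boxes, and its $\pi_n$-probability tends to one. Restricting $\sqrt{\pi_n}$ to this set and normalizing changes the energy by $o(N)$. The resulting state contradicts the choice of $\sigma_n$. ∎

*Proof of Theorem 2.* Suppose there is a counterexample at every depth $n$. Replacing an instance by disjoint copies changes neither $E_0/N$ nor the energy per site of any state $e^{-W}$. We may therefore assume that $N_n\to\infty$ and $C_n/\sqrt{N_n}\to0$.

By Theorem 1(a), some configuration $\sigma_n$ has $f_n(\sigma_n)\le E_0/N_n+o(1)$. Pass to a subsequence as above. Case (B) with $\epsilon/2$ gives a contradiction. ∎

## VI. Drivers with signs

The terms of (4) are independent commuting Pauli operators. The gap is $2$, and the ground state is a graph state up to Hadamard gates. This state is prepared in constant depth, so (4) is a legitimate driver.

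We prove Theorem 3 by playing two facts against each other. A function of landscapes is invariant under many exchanges of distant spins. A low-energy state of (4) cannot have these symmetries.

Let $\Gamma(T)$ be the set of vertices with a neighbor in $T$. In a random $d$-regular graph, all sets up to a sufficiently small linear size expand by at least $d-2-\delta$ with high probability, for any fixed $\delta>0$ [18, Theorem 4.16]. We can thus fix $0<\kappa\le1/6$ and $18$-regular graphs with

$$|\Gamma(T)|\ge15|T|\qquad\text{whenever }|T|\le\kappa N.\tag{14}$$

Label the joint eigenvectors $|e\rangle$ by the set $e$ of violated terms. The energy of $|e\rangle$ is $E_0+2|e|$. A Pauli operator $X^UZ^T$ maps $|e\rangle$ to a multiple of $|e'\rangle$, where

$$e\,\triangle\,e'=U\,\triangle\,\mathrm{Odd}(T).\tag{15}$$

Here $\mathrm{Odd}(T)$ is the set of vertices with an odd number of neighbors in $T$.

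### A. The region affected by an excitation

We use a closure procedure from the decoding of expander codes [19]. Suppose $|e|\le\kappa N$. Start with $I=\varnothing$, and repeatedly add to $I$ a vertex with at least $6$ neighbors in $e\cup\Gamma(I)$. Each step enlarges $e\cup\Gamma(I)$ by at most $12$. As long as (14) applies, $15|I|\le|e|+12|I|$. For large $N$ the process therefore stops with $|I|\le|e|/3$.

Put $D(e)=e\cup I\cup\Gamma(I)$, so that $|D(e)|\le6|e|$. If $|e|>\kappa N$, let $D(e)$ be the whole vertex set. In both cases $|D(e)|\le|e|/\kappa$.

**Lemma 9.** *Suppose that (15) holds, that $|T|\le\kappa N$, and that no two vertices of $U$ have a common neighbor. Then $T\cup U\subseteq D(e)\cup D(e')$.*

*Proof.* We may assume that both closures $I,I'$ are defined. Let $T'=T\setminus(I\cup I')$. By (14), at least $(2\cdot15-18)|T'|=12|T'|$ vertices have exactly one neighbor in $T'$. Each such vertex is adjacent to $I\cup I'$ or lies in $\mathrm{Odd}(T)\subseteq e\cup e'\cup U$.

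A vertex of $T'$ has at most $5$ neighbors in $e\cup\Gamma(I)$, at most $5$ in $e'\cup\Gamma(I')$, and at most one in $U$. Thus $12|T'|\le11|T'|$, and $T\subseteq I\cup I'$. Finally, (15) gives $U\subseteq e\cup e'\cup\Gamma(T)$. ∎

Let $\Pi_j$ project onto the span of the $|e\rangle$ with $j\notin D(e)$. Let $O$ be a linear combination of operators $X^UZ^T$, with $U,T$ as in the lemma and $j\in T\cup U$. Then $\Pi_jO\Pi_j=0$, so every unit vector $\psi$ satisfies

$$|\langle\psi,O\psi\rangle|\le2\|O\|\,\|(1-\Pi_j)\psi\|.\tag{16}$$

### B. Exchange symmetry of landscape states

Let $\psi$ be constant on boxes of depth $R$. Define the *shell* of $j$ as its depth-$2R$ pattern with $\sigma_j$ erased. The shell determines the change in $x^R$ when $\sigma_j$ goes from $+1$ to $-1$. So if two sites at distance greater than $2R+2$ have equal shells, exchanging their spins preserves the box.

Let $n_R$ be the number of possible shells. Color the graph with $O_R(1)$ colors so that sites of one color are more than $2R+2$ apart. Cut the color classes into groups of size $2n_R$, leaving $O_R(1)$ sites unused. The shells in a group depend only on spins outside that group.

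For $j$ in a group, call the first other member $j'$ with the same shell its *partner*. Define $O_j$, controlled by the shells of the group, to act as

$$X_jX_{j'}+Y_jY_{j'}+Z_jZ_{j'}=2\,\mathrm{SWAP}_{jj'}-1$$

when a partner exists, and as zero otherwise. Then $\|O_j\|\le3$. Every Pauli term of $O_j$ has $U$ inside the group, $j\in T\cup U$ and $|T|=O_R(1)$. Thus (16) applies for large $N$.

By the exchange symmetry, $\langle\psi,O_j\psi\rangle$ is the probability that $j$ has a partner. At least half the members of every group have one. Summing (16) and using Cauchy–Schwarz gives, for large $N$,

$$\frac N3\le6\sum_j\|(1-\Pi_j)\psi\|\le6\sqrt{N\langle|D(e)|\rangle}\le6\sqrt{N\langle|e|\rangle/\kappa}.$$

Hence $\langle\psi,H\psi\rangle-E_0=2\langle|e|\rangle\ge\kappa N/162$. This proves Theorem 3. ∎

## VII. Conclusion

For stoquastic Hamiltonians of bounded locality and degree, the landscapes proposed in Ref. [1] capture the extensive energy of every well and barrier in a local order parameter. No universality ansatz is needed. The free energy of simulated annealing depends on how many configurations a box contains, whereas the quantum potential (2) depends only on which boxes are nonempty. Theorem 3 shows that this description, which is tied to the computational basis, can fail at every fixed depth once the driver has signs.

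The results have three limits. The depth comes from compactness, and we have no rate in $\epsilon$. Deciding which boxes are nonempty remains a classical combinatorial problem, so we do not establish the annealed thresholds tabulated in Ref. [1]. Finally, the Corollary gives an exponential upper bound on the gap but not its exponent. We leave open whether landscapes of growing depth also give the true tunneling action between two wells.

## Appendix A: Proof of the Corollary

Let $\psi$ be a real normalized ground state. For any real function $\chi$,

$$\langle\chi\psi,(H-E_0)\chi\psi\rangle=-\frac12\sum_{\sigma,\sigma'}H(\sigma,\sigma')\big(\chi(\sigma)-\chi(\sigma')\big)^2\psi(\sigma)\psi(\sigma').\tag{17}$$

Let $J$ be one of the three intervals of values of $G$ in the hypothesis, at a corresponding $\tau$. By Theorem 1, for large $N$, we have $H\ge E_0+\epsilon N$ on states supported in $\{G\in J\}$.

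We follow Agmon's method [20]. Take $\chi=e^{\lambda\delta}-1$, where $\delta(\sigma)$ is the distance from $G(\sigma)$ to the complement of $J$, and $0<\lambda\le1$. Whenever $H(\sigma,\sigma')\neq0$,

$$\big(\chi(\sigma)-\chi(\sigma')\big)^2\le C\lambda^2\big(\chi(\sigma)+1\big)\big(\chi(\sigma')+1\big).$$

The absolute row sums of $H$ are at most $CN$. So (17) gives $\epsilon\|\chi\psi\|^2\le C\lambda^2(\|\chi\psi\|+1)^2$. For a small $\lambda$ depending only on $\epsilon$, this forces $\|\chi\psi\|\le1$.

Let $G_0=(g_-+g_+)N/2$. At every $\tau$, the weight of $\psi$ within a bounded distance of $G=G_0$ is then exponentially small. The weight of $\{G\ge G_0\}$ is close to $0$ at $\tau_1$ and close to $1$ at $\tau_2$.

If the ground state is degenerate at some $\tau$, the gap is zero there. Otherwise this weight is continuous in $\tau$, and it equals $1/2$ somewhere. At that point take $\chi=1$ on $\{G\ge G_0\}$ and $\chi=-1$ elsewhere. Then $\chi\psi$ is a unit vector orthogonal to $\psi$, and (17) bounds its excess energy by $e^{-cN}$. ∎
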